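\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathtools,geometry,enumerate,natbib,hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\type}{type}

\begin{document}

\title{Fractional length formula: the energy of a path from the decay of its fractional signature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine the exact rate of decay of the fractional signature of order $0<\alpha<1$ for every path whose derivative is $p$-integrable for some $p>1/\alpha$. This settles the fractional counterpart of the Hambly--Lyons length problem. The rate is given by the energy $\int|\dot X|^{1/\alpha}$, minus an explicit correction for backtracking along straight lines. In contrast with the classical signature, no other tree-like piece cancels, and at least half of the energy always survives. The proof rests on an invariant subspace theorem for fractional integration against the components of a path. As an application, we find the exact worst-case growth of linear Caputo equations controlled by a given path.

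\medskip
\noindent\textbf{MS-Classification 2020:} 60L10, 26A33, 34A08, 47A15
\end{abstract}

\section{Introduction}
The iterated integrals of a path, which together form its signature, go back to \citet{chen}. \citet{hl} showed that they determine a path of bounded variation up to tree-like pieces, that is, up to excursions which are retraced. Their work also raised a quantitative problem: if $S_n$ is the $n$-th level of the signature, does $(n!\|S_n\|)^{1/n}$ tend to the length that remains once these pieces are erased? The case of $C^1$ paths at unit speed is due to \citet{hl} and \citet{lx17}. The general conjecture was stated by \citet{cln}, proved for a class of planar paths by \citet{bg}, and recently settled in the preprints of \citet{medwed} and \citet{schell}.

\citet{cj} replaced each integration by a Riemann--Liouville integral of order $\alpha$. The resulting fractional signature describes the solutions of linear Caputo controlled equations. They computed it for linear paths, saw that it depends on the parametrisation, and asked how it behaves on more general paths and how much of the path it retains. It is an instance of the Volterra signature of \citet{ht}, for which \citet{hhpt} prove injectivity after augmenting the path with time. Upper bounds for its high levels follow from the triangle inequality, but we know of no lower bound for general paths. Here we solve the length problem for it.

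We begin with the definitions. Unless stated otherwise, $0<\alpha<1$, and we write
\[
\rho=1/\alpha,\qquad k(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad Kf(t)=\int_0^tk(t-s)f(s)\,ds .
\]
We fix any norm $|\cdot|$ on $\R^d$ and give covectors the dual norm. By a \emph{path} we mean an absolutely continuous $X:[0,T]\to\R^d$ with $\dot X\in L^p$ for some $\rho<p<\infty$. This includes all Lipschitz paths.

\begin{defi}[Fractional signature]
The $n$-th level of the fractional signature of a path $X$ is the tensor
\[
S_n^\alpha(X)\coloneqq\int_{0<t_1<\dots<t_n<T}\ \prod_{i=1}^nk(t_{i+1}-t_i)\ \dot X_{t_1}\otimes\dots\otimes\dot X_{t_n}\,dt_1\dots dt_n,
\]
where $t_{n+1}=T$, and $S_0^\alpha(X)=1$.
\end{defi}

The condition $p>\rho$ cannot be relaxed to $p=\rho$, since the first level diverges for $\dot X_t=(T-t)^{-\alpha}/\log(2T/(T-t))$. On each $(\R^d)^{\otimes n}$ we take any norm $\|\cdot\|$ lying between the injective norm
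\[
\|S\|_{\mathrm{inj}}=\sup\{|\langle S,\xi_1\otimes\dots\otimes\xi_n\rangle|:|\xi_i|\le1\}
\]
and the projective norm $\|\cdot\|_\pi$. For instance, the $\ell^1$, $\ell^2$ or $\ell^\infty$ norm of the coordinates may be used on $\R^d$ and on all its tensor powers.

We say that $X$ is \emph{straight} on an interval if it maps it into an affine line. Take a maximal interval on which $X$ is straight and non-constant, and remove any initial and final stretch on which $X$ is at rest. We call the remaining closed interval a \emph{run}. Two different maximal intervals can only overlap where $X$ is at rest, so the runs have disjoint interiors and there are at most countably many.

\begin{defi}[Effective energy of a path]
On a run $J$, write $\dot X_t=c(t)e$ with $|e|=1$, and let $\cE^\pm(J)=\int_Jc_\pm^{\rho}$, where $c_\pm=\max(\pm c,0)$. The effective energy of $X$ is
\[
\cE(X)\coloneqq\int_0^T|\dot X_t|^{1/\alpha}\,dt-\sum_{\text{runs }J}\min\{\cE^+(J),\cE^-(J)\}.
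\]
\end{defi}

Our main result, Theorem \ref{t:main}, says that every path satisfies
\begin{equation}\label{e:main}
\limsup_{n\to\infty}\big(\Gamma(1+n\alpha)\,\|S_n^\alpha(X)\|\big)^{1/n}=\cE(X)^\alpha .
\end{equation}
There is no assumption of reducedness, continuity of the tangent or non-vanishing of the speed, and no time coordinate is added. Unless the path backtracks along a straight line, the right-hand side is $\|\dot X\|_{L^{1/\alpha}}$, which for $\alpha=1/2$ is the Cameron--Martin norm. To see the difference with the classical case, go along a curve and back at unit speed in total time $T$. The classical signature is trivial, while $\cE(X)=T$ if the curve is an arc of a circle and $\cE(X)=T/2$ if it is a segment.

The classical theory relies on the signature being group-like, which fails here (\citet[Remark 2.17]{hhpt}). We work instead with the operators $h\mapsto K(h\dot X^i)$. Section \ref{s:scalar} estimates the resolvent of one such operator. Section \ref{s:inv} deduces an analogue of the Titchmarsh convolution theorem, and then shows by a connectedness argument that common invariant subspaces must be large as soon as the path turns. Section \ref{s:main} uses this to rule out cancellation between different parts of the path, and Section \ref{s:app} gives the application to controlled equations. The link between invariant subspaces of a Volterra operator and the exponential type of its resolvent is classical (\citet{brodskii}); for the invariant subspaces of $K$ itself, see \citet{alam}.

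\section{Growth of scalar Caputo equations}\label{s:scalar}
Let $\cC$ be the space of continuous complex functions on $[0,T]$ with the supremum norm, let $\cC_b$ be the subspace of those vanishing on $[0,b]$, and let $\delta_t\in\cC^*$ be evaluation at $t$. If $p'$ is the conjugate exponent of $p$, then $k\in L^{p'}(0,T)$, so $K$ maps $L^p$ into $\cC$. For a real $c\in L^p$ we define
\[
A_ch=K(ch),\qquad R_c(z)=\sum_{n\ge0}z^nA_c^n,\qquad m_c(s,t)=\int_s^tc_+^\rho,\qquad m_c=m_c(0,T).
\]
In the equivalent norm $\sup_te^{-at}|h(t)|$, the operator $A_c$ has norm at most $\|c\|_p\|e^{-at}k\|_{p'}$, which tends to $0$ as $a\to\infty$. Hence $R_c$ is entire, and $u=R_c(z)h$ is the solution of $u=h+zK(cu)$. Let $\Pi=\{w\in\mathbb C:\re w\ge1\}$, on which $w^\alpha$ is the principal power.

The first estimates use the diffusive representation of $k$ as a mixture of exponentials (see \citet{montseny}), taken along a complex ray.

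\begin{prop}[Resolvent estimates]\label{p:res}
There are an integer $N$, depending only on $\alpha$ and $p$, and a constant $C$, depending only on $\alpha$, $p$, $T$ and an upper bound for $\|c\|_p$, such that:
\begin{enumerate}[(a)]
\item $\|R_c(w^\alpha)\|\le C|w|^Ne^{m_c\re w}$ for $w\in\Pi$;
\item $\|R_c(z)\|\le C(1+|z|)^N$ if $z$ is not of the form $\pm w^\alpha$ with $w\in\Pi$;
\item for real $w\ge1$, and for $g_1,g_2\in\cC^*$ and $h_1,h_2\in\cC$ of norm at most $1$,
\[
\big|\det\big(g_i(R_c(w^\alpha)h_j)\big)_{i,j=1,2}\big|\le Cw^Ne^{m_cw}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
Fix $z\in\mathbb C$ and $|\psi|<\pi/2$, and put
\[
\omega=e^{i\psi},\qquad\kappa=\cos\psi,\qquad\zeta=z\omega^{1-\alpha},\qquad\eta=\Big(\frac{\kappa}{1+|z|}\Big)^{\rho-1}.
\]
The letter $P$ will denote bounds of the form $C((1+|z|)/\kappa)^N$, which may change from line to line. The measure $\mu(dx)=\pi^{-1}\sin(\pi\alpha)x^{-\alpha}dx$ on $(0,\infty)$ satisfies
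\begin{equation}\label{e:mu}
\int e^{-\omega xt}\mu(dx)=\omega^{\alpha-1}k(t),\qquad\int\frac{\mu(dx)}{x+s}=s^{-\alpha}\qquad(s,t>0).
\end{equation}
Let $\|h_1\|,\|h_2\|\le1$. For $\theta\in\mathbb C^2$, let $h=\theta_1h_1+\theta_2h_2$, $u=R_c(z)h$, $\phi=zcu$ and
\[
v(t,x)=\int_0^te^{-\omega x(t-s)}\phi(s)\,ds,\qquad y(t)=\int v(t,x)\,\mu(dx).
\]
The function $v$ is bounded, and so is $\int|v(t,x)|\mu(dx)\le\kappa^{\alpha-1}K|\phi|(t)$. By \eqref{e:mu}, $u=h+\omega^{1-\alpha}y$, so that $\phi=zch+\zeta cy$.

Put $H(t)=\int|v|^2d\mu$ and $D(t)=\int x|v|^2d\mu$. We integrate the identity $\partial_t|v|^2=-2\kappa x|v|^2+2\re(\phi\bar v)$ in $t$ and then in $x$. This shows that $D$ is integrable, that $H$ is absolutely continuous, and that
\[
H'=-2\kappa D+2c\re\zeta\,|y|^2+2\re(zch\bar y).
\]
By the Cauchy--Schwarz inequality and \eqref{e:mu}, $|y|^2\le s^{-\alpha}(D+sH)$ for every $s>0$. Taking $s^\alpha=a/\kappa$ when $a>0$, we obtain
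\begin{equation}\label{e:trace}
a|y|^2\le\kappa D+\kappa^{1-\rho}a_+^\rho H\qquad(a\in\R).
\end{equation}
Now consider the positive definite Hermitian form in $\theta$ given by
\[
Q_t(\theta)=H(t)+\eta\int_0^t|c||y|^2+|\theta|^2\Big(1+\frac{2|z|^2}{\eta}\int_t^T|c|\Big).
\]
Since $2|zhy|\le\eta|y|^2+2\eta^{-1}|z|^2|\theta|^2$, we have $Q_t'\le-2\kappa D+2a|y|^2$ with $a=c\re\zeta+\eta|c|$. Therefore, by \eqref{e:trace},
\begin{equation}\label{e:Q}
Q_t'\le2\lambda(t)Q_t\quad\text{and}\quad Q_t'\le2a(t)|y(t)|^2,\qquad\text{where }\lambda=\kappa^{1-\rho}a_+^\rho .
\end{equation}
By continuity in $\theta$, these inequalities hold outside a null set of times independent of $\theta$. The choice of $\eta$ and the mean value theorem give
\begin{equation}\label{e:lambda}
\lambda\le\kappa^{1-\rho}(c\re\zeta)_+^\rho+\rho|c|^\rho .
\end{equation}

The form $Q_T$ controls $u$. Indeed, we can choose $\epsilon\ge1/P$ with $|z|\|c\|_p\|k\|_{L^{p'}(0,\epsilon)}\le1/2$. Splitting the integral in $u=h+zK(cu)$ at distance $\epsilon$ from $t$ gives $\|u\|\le2\|h\|+2k(\epsilon)|z|\int_0^T|c||u|$. As $|u|\le|h|+|y|$, it follows that
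\begin{equation}\label{e:sup}
\|u\|^2\le P\,Q_T(\theta).
\end{equation}
Since $Q_0(\theta)\le P|\theta|^2$, the first inequality in \eqref{e:Q} yields
\begin{equation}\label{e:gen}
\|R_c(z)\|\le P\exp\Big(\kappa^{1-\rho}\int_0^T(c\re\zeta)_+^\rho\Big).
\end{equation}

(a) Take $z=w^\alpha$ and $\psi=\arg w$. Then $\kappa\ge1/|w|$ and $\re\zeta=|w|^\alpha\kappa$, so the exponent in \eqref{e:gen} is $m_c\re w$.

(b) For $|z|\le1$ take $\psi=0$. Otherwise, by conjugation and by changing the signs of $c$ and $z$, we may suppose that $\varphi=\arg z\in[0,\pi/2]$. Let $\varepsilon=|z|^{-\rho}$. If $\varphi\ge\alpha\pi/2+(1-\alpha)\varepsilon$, take $\psi=(\pi/2-\varphi)/(1-\alpha)$; then $\kappa\ge\varepsilon/2$ and $\re\zeta=0$. In the remaining case, the hypothesis on $z$ gives $|\varphi-\alpha\pi/2|\le2\varepsilon$, and we take $\psi=\pi/2-\varepsilon$. Then $\kappa\ge\varepsilon/2$ and $|\re\zeta|\le3|z|\varepsilon$, so the exponent in \eqref{e:gen} is at most $C\varepsilon|z|^\rho=C$.

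(c) Take $z=w^\alpha$ and $\psi=0$. By \eqref{e:Q}, both eigenvalues of $Q_t'$ relative to $Q_t$ are at most $2\lambda(t)$. The smaller one is at most $0$, because the linear form $\theta\mapsto y(t)$ has a non-trivial kernel. Hence $(\log\det Q_t)'\le2\lambda$, and \eqref{e:lambda} gives $\det Q_T\le Pe^{2m_cw}$. If $G$ is the matrix in (c), then $G^*G\le2PQ_T$ by \eqref{e:sup}, and we conclude by taking determinants.
\end{proof}

The point of (c) is that its exponent is $m_c$ and not $2m_c$. We next show that the exponent in (a) is attained. This is where $\alpha<1$ differs from $\alpha=1$: the negative part of $c$ does not undo the growth caused by its positive part.

\begin{prop}[Exact growth of positive solutions]\label{p:exact}
Let $0\le b<t\le T$ and $f_b=K\ind_{[b,T]}\in\cC_b$. Then, as $w\to+\infty$,
\[
\frac1w\log\big(R_c(w^\alpha)f_b\big)(t)\longrightarrow m_c(b,t),\qquad\frac1w\log\big(R_c(w^\alpha)1\big)(t)\longrightarrow m_c(0,t).
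\]
\end{prop}
\begin{proof}
The upper bounds follow from Proposition \ref{p:res}(a), applied to $c\ind_{[b,t]}$ and $c\ind_{[0,t]}$. For the lower bounds, let $\sigma$ be the stable subordinator with $\mathbb Ee^{-s\sigma_r}=e^{-rs^\alpha}$, whose potential density is $k$. Extend all functions by zero to negative times. If $\phi\ge0$ and $K\phi$ is bounded, expanding the exponential gives the Feynman--Kac formula (compare \citet{kolo})
\begin{equation}\label{e:fk}
\sum_{n\ge0}(A_c^nK\phi)(t)=\mathbb E\int_0^\infty\phi(t-\sigma_r)\exp\Big(\int_0^rc(t-\sigma_s)\,ds\Big)dr .
\end{equation}
The expansion is justified by the same computation for $|c|$. On $(0,T]$ we have $1=K\phi$ for $\phi(s)=s^{-\alpha}/\Gamma(1-\alpha)$, which is bounded below by a positive constant. So, by \eqref{e:fk} and a translation of time, it suffices to treat $u_c=R_c(1)K1$, which is positive on $(0,T]$. We must prove that
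\[
\Lambda(c)\coloneqq\liminf_{w\to\infty}w^{-1}\log u_{w^\alpha c}(t)\ge m_c(0,t).
\]

Suppose first that $c$ equals a constant $a_j$ on $(t_{j-1},t_j)$, where $0=t_0<\dots<t_l=t$. Let $z=w^\alpha$, $u=u_{zc}=K(1+zcu)$ and $s=t_{j-1}$. The fractional integral of order $1-\alpha$ of $u\ind_{[0,s]}$ is absolutely continuous. Its derivative is $1+zcu$ on $(0,s)$ and $-f$ on $(s,T)$, where
\[
f(r)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^s\frac{u(r')\,dr'}{(r-r')^{1+\alpha}}\ge C_0\int_0^su,\qquad C_0=\frac{\alpha T^{-1-\alpha}}{\Gamma(1-\alpha)}.
\]
Thus $u\ind_{[0,s]}$ is $K$ applied to this derivative. Subtracting it from $u$, we find
\[
u(r)=\int_s^rk(r-r')\big(1+f(r')+za_ju(r')\big)\,dr'\qquad(s<r\le t_j).
\]
Let $e_\lambda(r)=(E_\alpha(\lambda r^\alpha)-1)/\lambda$, extended by continuity to $\lambda=0$, where $E_\alpha$ is the Mittag-Leffler function. The solution of the last equation is the convolution of $(1+f)\ind_{(s,T)}$ with $e_{za_j}'$. We use the standard facts that $e_\lambda$ is increasing in $r$ for every real $\lambda$, and that $E_\alpha(-x)\to0$ and $E_\alpha(x)\sim\rho\exp(x^\rho)$ as $x\to+\infty$ (\citet{gkmr}). They give, for $s<r\le t_j$,
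\[
u(r)\ge\Big(1+C_0\int_0^su\Big)e_{za_j}(r-s),\qquad\frac1w\log e_{za_j}(r-s)\longrightarrow(a_j)_+^\rho(r-s).
\]
By induction on $j$, both $u(t_j)$ and $\int_0^{t_j}u$ are at least $\exp(w\,m_c(0,t_j)-o(w))$. This proves the claim for step functions.

For general $c$, let $c_0$ be a step function, $0<\varepsilon<1$ and $c_1=\varepsilon^{-1}(1-\varepsilon)(c_0-c)$, so that $(1-\varepsilon)c_0=(1-\varepsilon)c+\varepsilon c_1$. By \eqref{e:fk} and H\"older's inequality, $\log u_c(t)$ is convex in $c$. The lower bound for $(1-\varepsilon)c_0$ and the upper bound for $c_1$ then give
\[
(1-\varepsilon)^\rho m_{c_0}(0,t)\le(1-\varepsilon)\Lambda(c)+\varepsilon\,m_{c_1}(0,t).
\]
We let $c_0\to c$ in $L^\rho$, and then $\varepsilon\to0$.
\end{proof}

The last fact that we need about $K$ is proved in the manner of Kato's inequality.

\begin{prop}\label{p:kato}
If $\phi\in L^1(0,b)$ and $\phi\,K\phi=0$ a.e.\ on $(0,b)$, then $\phi=0$ a.e.
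\end{prop}
\begin{proof}
Extend $\phi$ by zero to $(0,\infty)$, and let $u=k*\phi$. Let $\pi_n$ be the law of $\sigma$ at an independent exponential time of rate $n$. Its Laplace transform is $n/(n+s^\alpha)$, so $nu=n\,\pi_n*u+\pi_n*\phi$. Let $\chi=\bar u/|u|$, with $\chi=0$ where $u=0$. Multiplying by $\chi e^{-t}$ and integrating, we get
\[
\frac n{n+1}\int_0^\infty|u|e^{-t}dt\le\Big|\int_0^\infty\chi\,(\pi_n*\phi)\,e^{-t}dt\Big|.
\]
The right-hand side tends to $0$, since $\pi_n*\phi\to\phi$ in $L^1$ and $\chi\phi=0$. Hence $u=0$, and $\phi=0$ by taking Laplace transforms.
\end{proof}

\section{Invariant subspaces}\label{s:inv}
We recall the Ahlfors--Heins and Phragm\'en--Lindel\"of theorems, in the form obtained by applying \citet[Sections 7.2 and 6.2]{boas} to the bounded function $w^{-N}e^{-mw}F(w)$.

\begin{teo}[Exponential type in a half-plane]\label{t:type}
Let $F\not\equiv0$ be holomorphic on $\Pi$, with $|F(w)|\le C|w|^Ne^{m\re w}$. Then there is a real number $\type F\le m$ such that:
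\begin{enumerate}[(a)]
\item $w^{-1}\log|F(w)|\to\type F$ as $w\to+\infty$ along the real axis, outside a set of finite logarithmic length;
\item $|F(w)|\le Ce^m|w|^Ne^{(\type F)(\re w-1)}$ for all $w\in\Pi$.
\end{enumerate}
\end{teo}

We put $\type0=-\infty$. By (a), the type of a product is the sum of the types, and the type of a sum is at most their maximum. For $g\in\cC^*$ and $h\in\cC$ we define
\[
F_{g,h}(w)=g(R_c(w^\alpha)h),\qquad\tau_c(g,h)=\max\{\type F_{g,h},0\}\in[0,m_c].
\]

\begin{prop}[A Titchmarsh formula]\label{p:tit}
Let $\beta_c(g)=\tau_c(g,1)$ and $\gamma_c(h)=m_c-\tau_c(\delta_T,h)$. Then
\begin{equation}\label{e:tit}
\tau_c(g,h)=\big(\beta_c(g)-\gamma_c(h)\big)_+ .
\end{equation}
Moreover, $\beta_c(\delta_t)=m_c(0,t)$, and $\gamma_c(h)\ge m_c(0,b)$ for $h\in\cC_b$.
\end{prop}
\begin{proof}
By Proposition \ref{p:res}(c), the function $F_{g,h}F_{\delta_T,1}-F_{g,1}F_{\delta_T,h}$ has type at most $m_c$. By Proposition \ref{p:exact}, $\type F_{\delta_T,1}=m_c$. Therefore
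\[
\max\{\type F_{g,h}+m_c,\ m_c\}=\max\{\type F_{g,1}+\type F_{\delta_T,h},\ m_c\}.
\]
Both types on the right are at most $m_c$, so replacing them by their positive parts does not change the maximum. This gives \eqref{e:tit}. The value of $\beta_c(\delta_t)$ comes from Proposition \ref{p:exact}. If $h\in\cC_b$, then $R_c(z)h$ is unchanged when $c$ is replaced by $c\ind_{[b,T]}$, so $\tau_c(\delta_T,h)\le m_c(b,T)$.
\end{proof}

One may think of $\gamma_c(h)$ as the moment at which $h$ begins and of $\beta_c(g)$ as the moment at which $g$ ends, both read on the clock $m_c(0,\cdot)$. This clock sees only the positive part of $c$. The clocks of $c$ and $-c$ together see everything, in the following sense.

\begin{prop}\label{p:both}
Let $b\in[0,T]$.
\begin{enumerate}[(a)]
\item If $\tau_c(\delta_b,h)=\tau_{-c}(\delta_b,h)=0$, then $ch=0$ a.e.\ on $[0,b]$.
\item If $\tau_c(g,h)=\tau_{-c}(g,h)=0$ for all $h\in\cC_b$, then $g$ vanishes on $A_c\cC_b$.
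\end{enumerate}
\end{prop}
\begin{proof}
Suppose that $\tau_c(g,h)=\tau_{-c}(g,h)=0$. The entire function $g(R_c(z)h)$ is then $O((1+|z|)^{\rho N})$, by Theorem \ref{t:type}(b) at the points $z=\pm w^\alpha$, $w\in\Pi$, and by Proposition \ref{p:res}(b) elsewhere. By Liouville's theorem, $g(A_c^nh)=0$ for all $n>\rho N$.

(a) By \eqref{e:tit}, the hypothesis also holds for $\delta_t$ with $t\le b$. So $A_c^nh=0$ on $[0,b]$ for large $n$. Now, if $A_c^2f=0$ on $[0,b]$, then $cK(cf)=0$ there because $K$ is injective, and Proposition \ref{p:kato} gives $cf=0$, hence $A_cf=0$, on $[0,b]$. We conclude by descending induction on $n$.

(b) We know that $g$ vanishes on $A_c^n\cC_b$ for large $n$. By descending induction, applied to the functionals $g\circ A_c^j$, it suffices to treat $n=2$. View $g$ as a measure and put $K^*g(s)=\int_{(s,T]}k(t-s)g(dt)$. The functional $g\circ A_c$ has density $\phi=cK^*g\in L^1$, and $g\circ A_c^2$ has density $cK^*\phi$. The latter vanishes a.e.\ on $[b,T]$, and hence so does $\phi K^*\phi$. Proposition \ref{p:kato}, with time reversed, gives $\phi=0$ a.e.\ on $[b,T]$.
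\end{proof}

We now return to the path $X$. A covector $\xi\in(\R^d)^*$ used as a subscript stands for the function $c=\xi(\dot X)$. With this notation,
\begin{equation}\label{e:word}
\langle S_n^\alpha(X),\xi_1\otimes\dots\otimes\xi_n\rangle=(A_{\xi_n}\cdots A_{\xi_1}1)(T).
\end{equation}
A subspace of $\cC$ is called \emph{invariant} if every $A_\xi$ maps it into itself.

\begin{teo}[Invariant subspaces after a turn]\label{t:inv}
Let $0<a<b\le T$, and suppose that $X$ is not straight on $[a,b]$. Let $M\subseteq\cC$ be a closed invariant subspace containing a function $h_0$ such that $h_0\dot X$ is not a.e.\ zero on $[0,a]$. Then $A_\xi\cC_b\subseteq M$ for every covector $\xi$.
\end{teo}
\begin{proof}
Let $M^\perp\subseteq\cC^*$ be the annihilator of $M$. Consider the following sets of covectors:
\begin{align*}
U_1&=\{\xi:\tau_\xi(\delta_b,h)=0\text{ for all }h\in M\},\\
U_2&=\{\xi:\tau_\xi(g,h)=0\text{ for all }g\in M^\perp\text{ and }h\in\cC_b\},\\
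L_1&=\{\xi:\xi(\dot X)=0\text{ a.e.\ on }[a,b]\},\\
L_2&=\{\xi:A_\xi\cC_b\subseteq M\}.
\end{align*}
Both $L_1$ and $L_2$ are linear subspaces, and $L_1$ has codimension at least $2$ because $X$ is not straight on $[a,b]$. We have to show that $L_2=(\R^d)^*$.

\emph{Step 1: $U_1$ and $U_2$ are closed.} Let $\xi_n\to\xi$ with $\tau_{\xi_n}(g,h)=0$. The constants in Proposition \ref{p:res}(a) are uniform in $n$. So Theorem \ref{t:type}(b) gives $|g(R_{\xi_n}(w^\alpha)h)|\le C'|w|^N$ on $\Pi$, with $C'$ independent of $n$. This bound passes to the limit, and $\tau_\xi(g,h)=0$.

\emph{Step 2: $U_1\cup U_2=(\R^d)^*$.} Let $\xi\notin U_1$. By Proposition \ref{p:tit}, some $h\in M$ has $\gamma_\xi(h)<m_\xi(0,b)$. If $g\in M^\perp$, then $g(R_\xi(z)h)=0$ for all $z$, so $\beta_\xi(g)\le\gamma_\xi(h)$. Hence $\beta_\xi(g)<m_\xi(0,b)\le\gamma_\xi(h')$ for all $h'\in\cC_b$, and $\xi\in U_2$.

\emph{Step 3: $U_i\cap(-U_i)\subseteq L_i$ for $i=1,2$.} For $i=2$ this follows from Proposition \ref{p:both}(b) and the Hahn--Banach theorem. For $i=1$, we first note that the functions of $M$ have no common zero $t\in[a,b]$. Otherwise $\tau_\xi(\delta_t,h_0)=0$ for all $\xi$, and Proposition \ref{p:both}(a) would give $h_0\dot X=0$ a.e.\ on $[0,t]$. By compactness, there are finitely many functions of $M$ with no common zero in $[a,b]$. If $\pm\xi\in U_1$, Proposition \ref{p:both}(a) shows that $\xi(\dot X)h=0$ a.e.\ on $[0,b]$ for each of them. Thus $\xi\in L_1$.

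\emph{Step 4: $L_2$ has codimension at most $1$.} Otherwise the complement $\Omega$ of $L_1\cup L_2$ is non-empty, symmetric and connected, since both subspaces have codimension at least $2$. If some $\xi\in\Omega$ belonged to both $U_1$ and $U_2$, then by Step 3 the covector $-\xi$ would belong to neither, against Step 2. So $U_1$ and $U_2$ split $\Omega$ into two disjoint relatively closed sets, and one of them contains $\Omega$. As $\Omega$ is symmetric, this contradicts Step 3.

\emph{Step 5: $L_2$ is not a hyperplane.} The set $U_2$ is stable under multiplication by $s>0$, because $\tau_{s\xi}=s^\rho\tau_\xi$. It is also stable under translation by $\xi'\in L_2$, because $A_{\xi+\xi'}^nh-A_\xi^nh\in M$ for $h\in\cC_b$, by the invariance of $\cC_b$ and $M$. Suppose that $L_2$ is a hyperplane, and take $\xi\notin L_2$. By Step 3 we can choose its sign so that $\xi\notin U_2$. The open half-space $\{s\xi+\xi':s>0,\ \xi'\in L_2\}$ then misses $U_2$, so it lies in $U_1$. By Step 1, $L_2\subseteq U_1$, and by Step 3, $L_2\subseteq L_1$. This is impossible, since $L_1$ has codimension at least $2$.
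\end{proof}

The theorem is false for $\alpha=1$. If $X_t=X_{T-t}$, the functions with $h(t)=h(T-t)$ form a closed subspace which is invariant under ordinary integration against $dX$, however much the path turns.

\section{Fractional length formula}\label{s:main}
To apply Theorem \ref{t:inv}, we cut the path into pieces which are separated by turns.

\begin{prop}[Cutting a path at turns]\label{p:cut}
Let $X$ be a non-constant path and $0<E<\cE(X)$. There are times $0=s_1<t_1<s_2<\dots<s_l<t_l=T$ and covectors $\xi_1,\dots,\xi_l$ of norm at most $1$ such that $X$ is not straight on any $[t_j,s_{j+1}]$, each $m_{\xi_j}(s_j,t_j)$ is positive, and $\sum_jm_{\xi_j}(s_j,t_j)>E$.
\end{prop}
\begin{proof}
Let $\nu(dt)=|\dot X_t|^\rho dt$, and let $Z$ be the complement of the union of the runs. Then
\[
\cE(X)=\nu(Z)+\sum_J\max\{\cE^+(J),\cE^-(J)\}.
\]
Approximating a measurable norming covector of $\dot X$ in measure, we find a step function $\xi(\cdot)$, with values in the dual unit ball, for which $\int_Z\xi(\dot X)_+^\rho$ is as close to $\nu(Z)$ as we wish. Select finitely many runs which account for almost all of the above sum, including every run whose interior contains a jump of $\xi$. On each of them, replace $\xi$ by a constant norming covector of the direction of larger energy. The new step function has no jump in the interior of a run, and we can arrange that $\int_0^T\xi(\dot X)_+^\rho>E$.

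Let $0=r_0<\dots<r_l=T$ be the partition given by its jumps, and let $\xi_j$ be its value on $(r_{j-1},r_j)$. By merging intervals of $\nu$-measure zero into their neighbours, we may assume that there are none. For $0<j<l$, choose $t_j<r_j<s_{j+1}$ so that $\nu([t_j,r_j])$ and $\nu([r_j,s_{j+1}])$ are positive, but small enough for the required order and inequality to hold. If $X$ were straight on $[t_j,s_{j+1}]$, then $r_j$ would be interior to a run, because $X$ moves on both sides of it. Finally, discard the intervals with $m_{\xi_j}(s_j,t_j)=0$, and extend the first and last remaining ones to $0$ and $T$.
\end{proof}

We also need an operator which isolates a given exponential rate. For $x\in\R$, define
\begin{equation}\label{e:B}
B_c(x)=\frac1{2\pi i}\int_{\re w=s}e^{-xw}\,w^{-N-2}R_c(w^\alpha)\,dw .
\end{equation}
By Proposition \ref{p:res}(a), the integral converges in operator norm and does not depend on $s\ge1$.

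\begin{prop}\label{p:B}
Let $h\in\cC$ and $t\in[0,T]$.
\begin{enumerate}[(a)]
\item If $\tau_c(\delta_t,h)>x_0\ge0$, then $(B_c(x)h)(t)\ne0$ for some $x>x_0$.
\item If $x>0$ and $(B_c(x)h)(t)\neq0$, then $c\,B_c(x)h$ is not a.e.\ zero on $[0,t]$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Taking $s=1$, we see that $f(x)=(B_c(x)h)(t)$ satisfies $|f(x)|\le C'e^{-x}$ on $\R$. If $f=0$ on $(x_0,\infty)$, Fourier inversion gives, for real $w\ge2$,
\[
w^{-N-2}F_{\delta_t,h}(w)=\int_{-\infty}^{x_0}e^{xw}f(x)\,dx=O(e^{x_0w}).
\]
Hence $\tau_c(\delta_t,h)\le x_0$.

(b) Substitute $R_c(w^\alpha)=\mathrm{Id}+w^\alpha A_cR_c(w^\alpha)$ in \eqref{e:B}. For $x>0$ the first term contributes zero, as one sees by letting $s\to\infty$. Since $|w|^{\alpha-2}$ is integrable on vertical lines, we obtain $B_c(x)h=K(c\tilde h)$ for some $\tilde h\in\cC$. If $cK(c\tilde h)=0$ a.e.\ on $[0,t]$, then $c\tilde h=0$ there by Proposition \ref{p:kato}, and so $(B_c(x)h)(t)=0$.
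\end{proof}

\begin{teo}[Fractional length formula]\label{t:main}
Let $0<\alpha<1$, and let $X:[0,T]\to\R^d$ be absolutely continuous with $\dot X\in L^p$ for some $p>1/\alpha$. For any norm on $\R^d$, and any tensor norms between the injective and the projective ones,
\begin{equation}\label{e:limit}
\lim_{\lambda\to\infty}\lambda^{-1/\alpha}\log\sum_{n\ge0}\lambda^n\|S_n^\alpha(X)\|=\cE(X)
\end{equation}
and
\[
\limsup_{n\to\infty}\big(\Gamma(1+n\alpha)\,\|S_n^\alpha(X)\|\big)^{1/n}=\cE(X)^\alpha .
\]
\end{teo}
\begin{proof}
We may assume that $X$ is not constant. Write $S_n=S_n^\alpha(X)$ and $\cS(\lambda)=\sum_n\lambda^n\|S_n\|$. An entire function $\sum a_n\lambda^n$ of order $\rho$ has type $(e\rho)^{-1}\limsup n|a_n|^{\rho/n}$ (\citet[Section 2.2]{boas}). By Stirling's formula, the second assertion therefore follows from \eqref{e:limit}.

\emph{Upper bound.} It suffices to use the projective norm. Select finitely many runs, and complete them to a partition of $[0,T]$ into consecutive intervals $J_1,\dots,J_l$. If $J_j$ is a selected run, write $\dot X\ind_{J_j}=c_je_j$ with $|e_j|=1$. Otherwise put $c_j=|\dot X|\ind_{J_j}$. For a continuous tensor-valued function $f$, let $\mathbf A_jf=K(\ind_{J_j}f\otimes\dot X)$. Counting the integration variables which fall in each interval, we have
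\[
S_n=\sum_{n_1+\dots+n_l=n}(\mathbf A_l^{n_l}\cdots\mathbf A_1^{n_1}1)(T).
\]
Moreover, $\sup_t\|\mathbf A_j^nf(t)\|_\pi\le\|A_{c_j}^n\|\sup_t\|f(t)\|_\pi$. On a selected run, this follows from $\mathbf A_j^nf=(A_{c_j}^nf)\otimes e_j^{\otimes n}$, by testing $A_{c_j}^nf$ against linear functionals. On the other intervals it follows from the triangle inequality. Hence, by Cauchy's estimates, for every $\vartheta>1$,
\[
\cS(\lambda)\le\prod_{j=1}^l\sum_{n\ge0}\lambda^n\|A_{c_j}^n\|\le\prod_{j=1}^l\frac{\vartheta}{\vartheta-1}\max_{|z|=\vartheta\lambda}\|R_{c_j}(z)\| .
\]
Using parts (a) and (b) of Proposition \ref{p:res} and letting $\vartheta\to1$, we get
\[
\limsup_{\lambda\to\infty}\lambda^{-\rho}\log\cS(\lambda)\le\sum_j\max\{m_{c_j},m_{-c_j}\}=\int_0^T|\dot X|^\rho-\sum_{J\text{ selected}}\min\{\cE^+(J),\cE^-(J)\}.
\]
The right-hand side tends to $\cE(X)$ as the selection exhausts the runs.

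\emph{Lower bound.} Let $\ell=\liminf_{\lambda\to\infty}\lambda^{-\rho}\log\cS(\lambda)\ge0$, and let $0<E<\cE(X)$. Take $s_j,t_j,\xi_j$ from Proposition \ref{p:cut}, and numbers $0<E_j<m_{\xi_j}(s_j,t_j)$ with $\sum_jE_j>E$. By a \emph{word} we mean a finite, possibly empty, product of operators $A_\xi$ with $|\xi|\le1$.

We first construct numbers $x_j>E_j$ and words $P_j$ such that the functions
\[
h_1=B_{\xi_1}(x_1)1,\qquad h_{j+1}=B_{\xi_{j+1}}(x_{j+1})P_jh_j
\]
satisfy $h_j(t_j)\ne0$ for $1\le j\le l$.

Base step ($j=1$): we have $\tau_{\xi_1}(\delta_{t_1},1)=m_{\xi_1}(0,t_1)>E_1$, so Proposition \ref{p:B}(a) provides $x_1$.

Inductive step: let $M$ be the closed span of the functions $Ph_j$, where $P$ ranges over all words. By Proposition \ref{p:B}(b), $h_j\dot X$ is not a.e.\ zero on $[0,t_j]$. So Theorem \ref{t:inv} applies with $a=t_j$ and $b=s_{j+1}$. Writing $\xi=\xi_{j+1}$ and $t=t_{j+1}$, we obtain $A_\xi f_b\in M$. Since $zR_\xi(z)A_\xi f_b=R_\xi(z)f_b-f_b$, Proposition \ref{p:exact} gives
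\[
\tau_\xi(\delta_t,A_\xi f_b)=m_\xi(b,t)>E_{j+1}.
\]
By Proposition \ref{p:B}(a), there is $x_{j+1}>E_{j+1}$ such that the continuous functional $\delta_t\circ B_\xi(x_{j+1})$ is not zero on $M$. It is then non-zero on $P_jh_j$ for some word $P_j$, as required.

We now bound $h_l(T)$ in terms of $\ell$. For $w_1,\dots,w_l\in\Pi$, let
\[
F(w_1,\dots,w_l)=\big(R_{\xi_l}(w_l^\alpha)P_{l-1}\cdots P_1R_{\xi_1}(w_1^\alpha)1\big)(T).
\]
Let $q$ be the total length of the words $P_j$. Expanding the resolvents and using \eqref{e:word}, we have
\begin{equation}\label{e:F}
|F(w_1,\dots,w_l)|\le\sum_{n\ge0}(n+1)^l\,\|S_{n+q}\|\max_j|w_j|^{\alpha n}.
\end{equation}
For $y\in\R^l$, define
\[
G_y(w)=F(w+iy_1,\dots,w+iy_l)\prod_j(w+iy_j)^{-N}\qquad(w\in\Pi).
\]
By Proposition \ref{p:res}(a), $|G_y(w)|\le C_1e^{m\re w}$, with $C_1$ and $m$ independent of $y$.

We claim that $\type G_y\le\ell$, and we may suppose that this type is positive. Fix $y$ and $\vartheta>1$. By \eqref{e:F}, $G_y(w)=O(\cS(\vartheta w^\alpha))$ as $w\to+\infty$. For large $r$, the interval $[r/\vartheta,r]$ is not contained in the exceptional set of Theorem \ref{t:type}(a). As $\cS$ is increasing, it follows that $\log\cS(\vartheta r^\alpha)\ge(\type G_y-o(1))\,r/\vartheta$. Hence $\type G_y\le\vartheta^{1+\rho}\ell$, and the claim follows by letting $\vartheta\to1$.

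Theorem \ref{t:type}(b) now gives $|G_y(s)|\le C_1e^me^{\ell s}$ for all $s\ge1$, uniformly in $y$. By \eqref{e:B},
\[
0<|h_l(T)|\le\frac{e^{-s\sum_jx_j}}{(2\pi)^l}\int_{\R^l}\frac{|G_y(s)|\,dy}{\prod_j(s^2+y_j^2)}\le C_1e^m\,e^{(\ell-\sum_jx_j)s}.
\]
Letting $s\to\infty$, we conclude that $\ell\ge\sum_jx_j>E$. Since $E<\cE(X)$ was arbitrary, \eqref{e:limit} is proved.
\end{proof}

Each run loses at most half of its energy. Thus every path, tree-like or not, satisfies
\[
2^{-\alpha}\|\dot X\|_{L^{1/\alpha}}\le\limsup_{n\to\infty}\big(\Gamma(1+n\alpha)\,\|S_n^\alpha(X)\|\big)^{1/n}\le\|\dot X\|_{L^{1/\alpha}},
\]
and the two examples of the introduction show that both constants are attained. In particular, a non-constant path has infinitely many non-zero levels, and their decay determines $\alpha$.

The upper limit cannot in general be replaced by a limit. Take $d=1$ and $T=2$, and let $\dot X_{2-r}=r^{-\alpha}\operatorname{sgn}(\log r)$ for $1/2\le r\le2$ and $\dot X_{2-r}=0$ for $r<1/2$. Then
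\[
S_n^\alpha(X)=\frac1{\Gamma(\alpha)^n}\int_{2>r_1>\dots>r_n>1/2}\ \prod_{i=1}^{n-1}\Big(1-\frac{r_{i+1}}{r_i}\Big)^{\alpha-1}\prod_{i=1}^n\operatorname{sgn}(\log r_i)\frac{dr_i}{r_i},
\]
and the substitution $r_i\mapsto1/r_{n+1-i}$ shows that all odd levels vanish.

For regular $C^1$ paths the limit does exist, and the order may be any $\alpha>0$. This case is much easier, and follows from a concentration argument of the kind used for the classical signature by \citet{lx18}.

\begin{prop}[Regular paths and arbitrary order]\label{p:C1}
Let $\alpha>0$, and let $X$ be $C^1$ with $\dot X$ nowhere zero. Then
\[
\lim_{n\to\infty}\big(\Gamma(1+n\alpha)\|S_n^\alpha(X)\|\big)^{1/n}=L^\alpha,\qquad\text{where }L=\int_0^T|\dot X|^{1/\alpha}.
\]
\end{prop}
\begin{proof}
Let $t(x)$ be the inverse of $t\mapsto\int_0^t|\dot X|^{1/\alpha}$, and let $\theta(x)$ be the unit tangent at time $t(x)$. Changing variables, with $x_{n+1}=L$, we obtain
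\begin{gather*}
\Gamma(1+n\alpha)S_n^\alpha(X)=L^{n\alpha}\,\mathbb E\big[W_n\,\theta(x_1)\otimes\dots\otimes\theta(x_n)\big],\\
W_n=\prod_{i=1}^n\Big(\frac{t'(x_i)(x_{i+1}-x_i)}{t(x_{i+1})-t(x_i)}\Big)^{1-\alpha},
\end{gather*}
where $(x_1,x_2-x_1,\dots,L-x_n)/L$ has the Dirichlet law with parameters $(1,\alpha,\dots,\alpha)$. The factors of $W_n$ are bounded away from $0$ and $\infty$, and tend uniformly to $1$ as the gap $x_{i+1}-x_i$ tends to $0$. At most $L/\epsilon$ gaps exceed $\epsilon$, so $W_n=e^{o(n)}$ uniformly. This gives the upper bound.

For the lower bound, pair the tensor with $\xi_1\otimes\dots\otimes\xi_n$, where $\xi_i$ is a norming covector of $\theta(Li/n)$. Let $\Delta_n=\max_i|x_i-Li/n|$. Writing the Dirichlet law in terms of independent gamma variables, Chernoff's bound shows that $\mathbb P(\Delta_n>\epsilon)$ decays exponentially for each $\epsilon>0$. Fix $\epsilon$ so small that all the numbers $\xi_i(\theta(x_i))$ are non-negative when $\Delta_n\le\epsilon$, and let $q<1$ satisfy $\mathbb P(\Delta_n>\epsilon)=O(q^n)$. Given $q<q'<1$, all these numbers exceed $q'$ with probability tending to $1$. So the paired expectation is at least $(q')^ne^{-o(n)}-q^ne^{o(n)}$, and we let $q'\to1$.
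\end{proof}

\section{Application to controlled Caputo equations}\label{s:app}
We finally consider the equations which motivated the fractional signature,
\begin{equation}\label{e:cde}
Y_t=y+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}V(Y_s)\dot X_s\,ds,
\end{equation}
where $V:\R^e\to\mathbb L(\R^d,\R^e)$ is linear and $\R^e$ has the Euclidean norm. Let $\mathcal Y(\lambda)$ be the supremum of $|Y_T|$ over all dimensions $e$, all $|y|\le1$ and all $V$ with $|V(v)x|\le\lambda|v||x|$. For Lipschitz $X$, the usual comparison with constant coefficients (see for example \citet{dt}) gives $\mathcal Y(\lambda)\le E_\alpha(\lambda\|\dot X\|_\infty T^\alpha)$, which corresponds to the exponential rate $T\|\dot X\|_\infty^{1/\alpha}$. The true rate is the effective energy.

\begin{teo}[Worst-case growth of linear controlled equations]
For every path $X$ and every $0<\alpha<1$,
\[
\lim_{\lambda\to\infty}\lambda^{-1/\alpha}\log\mathcal Y(\lambda)=\cE(X).
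\]
\end{teo}
\begin{proof}
As in \citet[Theorem 2]{cj}, Picard iteration in \eqref{e:cde} gives $Y_T=\sum_nV_n(S_n^\alpha(X))$. Here $V_n$ is the linear map defined by $V_0(1)=y$ and $V_n(S\otimes x)=V(V_{n-1}(S))x$. It has norm at most $\lambda^n$ for the projective norm, so
\[
\mathcal Y(\lambda)\le\sum_n\lambda^n\|S_n^\alpha(X)\|_\pi .
\]
Conversely, let $\xi_1,\dots,\xi_n$ have norm at most $1$. On $\R^{n+1}$, take $y=(1,0,\dots,0)$ and
\[
V(v_0,\dots,v_n)x=\lambda\big(0,v_0\xi_1(x),\dots,v_{n-1}\xi_n(x)\big).
\]
The last coordinate of $Y_T$ is $\lambda^n\langle S_n^\alpha(X),\xi_1\otimes\dots\otimes\xi_n\rangle$. Hence $\lambda^n\|S_n^\alpha(X)\|_{\mathrm{inj}}\le\mathcal Y(\lambda)$ for all $n$, and for $0<\vartheta<1$,
\[
\mathcal Y(\lambda)\ge(1-\vartheta)\sum_n(\vartheta\lambda)^n\|S_n^\alpha(X)\|_{\mathrm{inj}}.
\]
We apply \eqref{e:limit} to both bounds and let $\vartheta\to1$.
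\end{proof}

\section{Conclusions}
For $0<\alpha<1$, formula \eqref{e:main} identifies what the decay of the fractional signature measures. Length is replaced by the energy $\int|\dot X|^{1/\alpha}$, and tree-like cancellation is replaced by the loss of the weaker direction on each straight run. Two questions remain open. We do not know whether the upper limit in \eqref{e:main} is a limit for every path which is not contained in a line. For $\alpha>1$ we have only treated regular $C^1$ paths, since the kernel is then no longer a positive mixture of decaying exponentials and the estimates of Section \ref{s:scalar} do not apply.

\end{document}
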